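\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref,bm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\xs}{\bm{x}^{\star}}

\begin{document}

\begin{frontmatter}

\title{Sparse Recovery by the $\ell_p^p/\ell_q^p$ Dinkelbach Method:\\ State Evolution and Optimal Sampling Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dinkelbach schemes for the $\ell_p^p/\ell_q^p$ ratio model are observed to outperform basis pursuit on high-dynamic-range signals, but their theory only gives convergence to critical points. This paper studies how many Gaussian measurements such a scheme needs in order to return the true signal. We take $1<q\le2$, sparsity $s=o(n)$, and a smoothed numerator for which every subproblem is convex. We first show that the iterates follow an explicit deterministic recursion. We then prove that, for $0<p<1$, a bounded number of steps recovers the signal exactly as soon as the number of measurements exceeds $2s_*\log(n/s)/(1-p)$ by a fixed factor. Here $s_*=\max_i x_i^{-2}\sum_{|x_j|\le|x_i|}x_j^2$, with $i$ in the support, and $s_*/s$ can be arbitrarily small. Basis pursuit needs $2s\log(n/s)$ measurements. Below $2s_*\log(n/s)$ the scheme stalls from any nondegenerate basis pursuit start, and for $s=n^{o(1)}$ every low-degree test fails. For power-law magnitudes of large dynamic range this gives a sharp threshold in closed form, the same for all $p<1$, whereas the choice $p=1$ gains nothing over basis pursuit. For log-uniform magnitudes with noise, the scheme approaches the information-theoretic limit of support recovery as $p\to0$.
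\end{abstract}

\begin{keyword}
Compressed Sensing \sep $\ell_p^p/\ell_q^p$ Ratio Minimization \sep Dinkelbach Method \sep Phase Transition \sep State Evolution \sep Dynamic Range
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{donoho2006} seeks an $s$-sparse vector $\xs\in\mathbb{R}^n$ from $m\ll n$ linear measurements $\bm b=\bm A\xs$. The reference method is basis pursuit (BP), which minimizes the $\ell_1$ norm over the solution set. For a Gaussian matrix and $s=o(n)$, BP has a sharp threshold at $m=2s\log(n/s)$ \cite{donoho2009}. The magnitudes of the nonzero entries have no influence on this threshold.

Ratio models were introduced to do better. They include the $\ell_1/\ell_2$ model \cite{rahimi2019,wang2020,xu2021}, its extensions to other exponents \cite{zhao2026}, and the general problem
\begin{equation}\label{eq:model}
\mathcal{Q}_{p,q}:\quad \inf\left\{\frac{\|\bm x\|_p^p}{\|\bm x\|_q^p}\ \Big|\ \bm A\bm x=\bm b\right\},\qquad 0<p\le1<q .
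\end{equation}
Recently, Yu and Huang \cite{yu2026} gave null space and restricted isometry conditions for \eqref{eq:model}, sample complexity bounds for $p=1$, and a prox-linear Dinkelbach scheme. In their experiments the scheme is started from BP and tested on signals with log-uniform magnitudes. It performs much better at $p=0.5$ or $0.7$ than at $p=1$, and it is less sensitive to $q$ than to $p$. They leave open the sample complexity for $p<1$, the convergence rate, and the choice of $(p,q)$.

The available theory does not account for these observations. The recovery theorems in \cite{xu2021,yu2026} concern minimizers of a nonconvex problem, under conditions for which BP already succeeds. The convergence theorems in \cite{wang2020,zeng2021,yu2026} produce a critical point, which need not be $\xs$. Our first goal is therefore to prove that the iteration returns $\xs$ in a regime where its starting point is far from $\xs$.

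The same difficulty is present for other methods that solve a sequence of convex problems, such as reweighted $\ell_1$-minimization \cite{candes2008,foucart2009}. Khajehnejad et al.\ \cite{khajehnejad2015} proved that a two-step reweighting strictly improves the BP threshold for certain amplitude laws. Thresholds for concave penalties have been computed by message passing and by the replica method \cite{zheng2017,morita2026}. Deterministic descriptions of iterated convex programs have been developed with fresh samples at each step \cite{chandrasekher2023} and, for proportional dimensions, without them \cite{celentano2025}. On the other hand, successive decoders \cite{fletcher2012,joseph2014} and Bayesian message passing \cite{rush2017,takeuchi2025} are known to exploit unequal magnitudes very effectively when they are tuned to the signal model. To the best of our knowledge, no ratio or reweighted $\ell_1$ method has been proved to match them. Our second goal is to do so, and to determine whether any further gain is possible.

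The results are stated in terms of $s_*=\max_{i}(x_i^\star)^{-2}\sum_{|x^\star_j|\le|x^\star_i|}(x_j^\star)^2\le s$, where $i$ runs over the support. This quantity is not new: it expresses the decoding condition that underlies \cite{fletcher2012,joseph2014,rush2017,takeuchi2025}. For $1<q\le2$, our contributions are the following.
\begin{enumerate}[{\rm(i)}]
\item We derive an exact state evolution for the Dinkelbach scheme, with the same matrix used in all steps (Theorem~\ref{thm:se}).
\item For $0<p<1$ we prove exact recovery, in a number of steps independent of the dimensions, above $m=2s_*\log(n/s)/(1-p)$. A version with noise gives support recovery (Theorem~\ref{thm:main}).
\item We prove that the scheme stalls below $2s_*\log(n/s)$ whenever its BP start is not negligible, and that low-degree tests fail below the same value when $s=n^{o(1)}$ (Theorems~\ref{thm:stall} and~\ref{thm:lowdeg}).
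\item For magnitudes decaying like $i^{-1/\alpha}$ over a large range, the threshold is $(\alpha/2)^{2/(2-\alpha)}$ times that of BP for every $p<1$. For log-uniform magnitudes in $[1,R]$ it is at most $1/(2(1-p)\log R)$ times that of BP, which with noise is optimal among all decoders as $p\to0$. In both cases the gain of $p=1$ vanishes as the range grows (Section~\ref{sec:hdr}).
\end{enumerate}
For $p=1$ our scheme is Algorithm~1 of \cite{yu2026}. For $p<1$ that algorithm requires the global solution of a nonconvex subproblem. We smooth and linearize the concave part of the numerator instead, so that each step is a convex quadratic program.

Section~\ref{sec:prelim} fixes the model and the scheme. Section~\ref{sec:geometry} proves a two-sided estimate for the feasible set, and Section~\ref{sec:se} deduces the state evolution. Sections~\ref{sec:recovery} and~\ref{sec:lower} contain the recovery theorem and the lower bounds. Section~\ref{sec:hdr} treats signals of high dynamic range, and Section~\ref{sec:conclusion} concludes.

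\section{Notation and Preliminaries}\label{sec:prelim}

Let $\cS=\operatorname{supp}(\xs)$, $s=|\cS|$ and $L=\log(n/s)$. Scalar functions, products and inequalities act entrywise on vectors, and $t_\pm=\max\{\pm t,0\}$. For $\bm u\in\mathbb{R}^{\cS}$ we put $\av[\bm u]=s^{-1}\sum_i u_i$ and $\|\bm u\|_{(r)}=\av[|\bm u|^r]^{1/r}$. These normalized norms increase with $r$. An event holds with high probability (w.h.p.) if its probability tends to one. The following model is used throughout.

\begin{assumption}\label{ass:model}
The numbers $R\ge1$, $\sigma\ge0$ and $\theta\in(0,1)$ are fixed. As $n\to\infty$, one has $s/n\to0$ and $m/(2sL)\to\theta$. The signals $\xs$ are deterministic, with nonzero magnitudes in $[1,R]$. The data are
\[
\bm b=\bm A\xs+\sigma\sqrt s\,\bm w,
\]
where $\bm A\in\mathbb{R}^{m\times n}$ and $\bm w\in\mathbb{R}^m$ have independent $\mathcal N(0,1)$ entries.
\end{assumption}

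Thus $\theta$ is the number of measurements as a fraction of the BP threshold. A vector $\bm x$ is called feasible if $\bm A\bm x=\bm b$, also when $\sigma>0$.

Fix $0<p\le1$, $1<q\le2$, a smoothing parameter $\varepsilon>0$ and a proximal parameter $\beta>0$. Following the smoothing of \cite{foucart2009}, let
\[
\psi(t)=\frac{\varepsilon}{p}\Big[\Big(1+\frac t\varepsilon\Big)^p-1\Big]\quad(t\ge0),\qquad N(\bm x)=\sum_{i=1}^n\psi(|x_i|).
\]
Then $p\varepsilon^{p-1}N(\bm x)\to\|\bm x\|_p^p$ as $\varepsilon\to0$, and $N(\bm x)=\|\bm x\|_1$ if $p=1$. The function $\psi$ is concave, $\psi'$ is $1/\varepsilon$-Lipschitz, and
\begin{equation}\label{eq:psi}
0<\psi'(t)\le\psi'(0)=1,\qquad t-\frac{t^2}{2\varepsilon}\le\psi(t)\le\min\Big\{t,\frac{\varepsilon^{1-p}t^p}{p}\Big\}.
\end{equation}
The Dinkelbach objective at $\bm x^{(k)}$ is $N(\bm x)-\alpha^{(k)}\|\bm x\|_q^p$, where $\alpha^{(k)}=N(\bm x^{(k)})/\|\bm x^{(k)}\|_q^p$. It is the sum of $\|\bm x\|_1$ and a function that is differentiable away from the origin. Linearizing the latter gives the scheme below.

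\begin{definition}[Prox-linear Dinkelbach scheme]\label{def:scheme}
Let $\bm x^{(0)}$ be a feasible point of least $\ell_1$ norm, and let
\begin{equation}\label{eq:scheme}
\bm x^{(k+1)}=\arg\min_{\bm A\bm x=\bm b}\Big\{\|\bm x\|_1-\langle\bm c(\bm x^{(k)}),\bm x\rangle+\frac\beta2\|\bm x-\bm x^{(k)}\|_2^2\Big\},
\end{equation}
where
\[
\bm c(\bm x)=\operatorname{sign}(\bm x)\Big(1-\psi'(|\bm x|)+\frac{pN(\bm x)}{\|\bm x\|_q^q}\,|\bm x|^{q-1}\Big).
\]
\end{definition}

The scheme and the law of $\bm A$ are invariant under sign changes of the coordinates. We therefore assume that $\bm a:=\xs_{\cS}$ has entries in $[1,R]$.

\begin{definition}[Profile indices]\label{def:index}
For $t>0$ let
\[
e(t)=\sigma^2+\frac1s\sum_{a_i\le t}a_i^2,\qquad r(t)=\min\Big\{1,\frac{2t}{\|\bm a\|_{(q)}}\Big\}.
\]
We define
\[
\Theta_*=\sup_{t\ge1}\frac{e(t)}{t^2},\qquad \Theta_{p,q}=\sup_{t\ge1}\frac{e(t)}{t^2\,(1-p\,r(t))}\quad(p<1).
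\]
\end{definition}

Clearly $\Theta_*\le\Theta_{p,q}\le\Theta_*/(1-p)$, and $\Theta_*=s_*/s$ when $\sigma=0$. We also recall two standard facts.

\begin{lemma}[{\cite{gordon1988}; see \cite[Chapter~9]{foucart2013}}]\label{lem:gordon}
Let $\bm G\in\mathbb{R}^{m\times d}$ be a standard Gaussian matrix, let $T$ be a subset of the unit sphere of $\mathbb{R}^d$, and let $\ell(T)=\mathbb{E}\sup_{\bm v\in T}\langle\bm g,\bm v\rangle$ with $\bm g\sim\mathcal N(\bm 0,\bm I_d)$. For $t>0$, each of the inequalities
\[
\inf_{\bm v\in T}\|\bm G\bm v\|_2\ge\frac{m}{\sqrt{m+1}}-\ell(T)-t,\qquad \|\bm G\|_{2\to2}\le\sqrt m+\sqrt d+t
\]
holds with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\section{A Two-Sided Estimate for the Feasible Set}\label{sec:geometry}

In this section, we compute the least $\ell_1$ mass that a feasible point must carry off the support, given its values on the support. For $\bm y\in\mathbb{R}^{\cS}$ set
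\[
\rho(\bm y)=\big(\|\bm y-\bm a\|_{(2)}^2+\sigma^2\big)^{1/2}.
\]
The lower estimate below is a Gaussian width computation of the type used in \cite{chandrasekaran2012}. The upper estimate is the $\ell_1$ quotient property \cite{gluskin1989,wojtaszczyk2010} with its sharp constant; see \cite{wangdonhauser2022} for a fixed right-hand side. What matters here is that the two constants agree and that both estimates are uniform. They can therefore be applied to iterates that depend on $\bm A$.

\begin{proposition}\label{prop:geometry}
There is a sequence $\eta\to0$ such that the following statements hold w.h.p.
\begin{enumerate}[{\rm(i)}]
\item Every feasible $\bm x$ satisfies
\begin{equation}\label{eq:G1}
\frac{\|\bm x_{\cS^c}\|_1}{s}\ge(1-\eta)\sqrt\theta\,\Big(\rho(\bm x_{\cS})^2+\frac{\|\bm x_{\cS^c}\|_2^2}{s}\Big)^{1/2}.
\end{equation}
\item For every $\bm y\in\mathbb{R}^{\cS}$ there is a feasible $\bm x$, called a lift of $\bm y$, such that
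\begin{equation}\label{eq:G2}
\bm x_{\cS}=\bm y,\qquad \frac{\|\bm x_{\cS^c}\|_1}{s}\le(1+\eta)\sqrt\theta\,\rho(\bm y).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat each fixed $\eta\in(0,1/2)$. Note that $L\to\infty$, $s=o(m)$ and $m=o(n)$.

(i) Let $T$ be the set of unit vectors $(\bm h,h_0)\in\mathbb{R}^{n+1}$ with $\|\bm h_{\cS^c}\|_1\le(1-\eta)\sqrt{\theta s}$. Put $\lambda=\sqrt{2L}$. On $\cS^c$ we use $|g_j|\le\lambda+(|g_j|-\lambda)_+$ and $\mathbb{E}(|g_j|-\lambda)_+^2\le e^{-\lambda^2/2}=s/n$. The Cauchy--Schwarz inequality gives
\[
\ell(T)\le(1-\eta)\lambda\sqrt{\theta s}+\sqrt{2s+1}=(1-\eta+o(1))\sqrt m .
\]
By Lemma~\ref{lem:gordon}, the kernel of $[\bm A,-\bm w]$ misses $T$ w.h.p. For feasible $\bm x$, the vector $(\bm x-\xs,\sigma\sqrt s)$ lies in this kernel, and its squared norm is $s\rho(\bm x_{\cS})^2+\|\bm x_{\cS^c}\|_2^2$. This proves \eqref{eq:G1}.

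(ii) Now put $\lambda=\sqrt{2(1-\eta)L}$, $\nu=\mathbb{P}(|g_1|\ge\lambda)$ and $n'=n-s$. The Gaussian tail estimate gives $n'\nu\ge c\,se^{\eta L}/\sqrt L$ for a constant $c>0$. Take a $(\sqrt\nu/5)$-net of the unit sphere of $\mathbb{R}^m$ with at most $(15/\sqrt\nu)^m=e^{O(sL^2)}$ points. For a fixed net point $\bm u'$, Chernoff's bound shows that at least $n'\nu/2$ entries of $\bm A_{\cS^c}^T\bm u'$ have magnitude at least $\lambda$, except with probability $e^{-n'\nu/8}$. Since $n'\nu/(sL^2)\to\infty$, this holds w.h.p.\ for all net points. Moreover, $\|\bm A_{\cS^c}\|_{2\to2}\le3\sqrt{n'}$ w.h.p.

Let $\bm u$ be any unit vector and let $\bm u'$ be a nearest net point. At most $9n'\nu/25<n'\nu/2$ entries of $\bm A_{\cS^c}^T(\bm u-\bm u')$ exceed $1$ in magnitude. Hence $\|\bm A_{\cS^c}^T\bm u\|_\infty\ge\lambda-1$. By duality, every $\bm v\in\mathbb{R}^m$ equals $\bm A_{\cS^c}\bm z$ for some $\bm z$ with $\|\bm z\|_1\le\|\bm v\|_2/(\lambda-1)$. We apply this to $\bm v=\bm A_{\cS}(\bm a-\bm y)+\sigma\sqrt s\,\bm w$. By Lemma~\ref{lem:gordon}, w.h.p.\ $\|\bm v\|_2\le(1+o(1))\sqrt{ms}\,\rho(\bm y)$ for all $\bm y$. Since $(1-\eta)^{-1/2}<1+\eta$, we obtain \eqref{eq:G2}.
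\end{proof}

All arguments about the scheme take place on the event of Proposition~\ref{prop:geometry} and are deterministic. A quantity is called bounded if it is bounded independently of $n$.

\section{State Evolution of the Dinkelbach Scheme}\label{sec:se}

Proposition~\ref{prop:geometry} suggests that the constraint and the coordinates outside $\cS$ can be replaced by the single penalty $\sqrt\theta\,\rho$. In this section, we show that this replacement is exact in the limit along the iteration.

\subsection{The reduced recursion}

The function $H(\tau)=\av[\min\{\bm a/\tau,1\}^2]+\sigma^2/\tau^2$ is continuous. It is at least $1$ for $\tau\le\min_ia_i$, and it then decreases strictly to $0$. Hence $H(\tau_0)=\theta$ has a unique solution, and $1<\tau_0\le\sqrt{(R^2+\sigma^2)/\theta}$. For nonzero $\bm y\ge0$ in $\mathbb{R}^{\cS}$ define
\[
\cN(\bm y)=\av[\psi(\bm y)]+\sqrt\theta\,\rho(\bm y),\qquad
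\bm C(\bm y)=1-\psi'(\bm y)+\frac{p\,\cN(\bm y)}{\av[\bm y^q]}\,\bm y^{q-1}\ge0,
\]
and consider the convex functions
\[
F(\bm u)=\av[|\bm u|]+\sqrt\theta\,\rho(\bm u),\qquad
F_{\bm y}(\bm u)=F(\bm u)-\av[\bm C(\bm y)\bm u]+\frac\beta2\|\bm u-\bm y\|_{(2)}^2 .
\]
The reduced recursion is
\begin{equation}\label{eq:reduced}
\bm y^{(0)}=(\bm a-\tau_0)_+,\qquad \bm y^{(k+1)}=\cT\bm y^{(k)},\qquad \cT\bm y:=\arg\min_{\bm u}F_{\bm y}(\bm u).
\end{equation}
It does not involve $\bm A$ or $\bm w$. Since $F_{\bm y}(\bm u_+)\le F_{\bm y}(\bm u)$, the vector $\bm u=\cT\bm y$ is nonnegative. If $\tau:=\rho(\bm u)/\sqrt\theta$ is positive, the optimality condition reads
\begin{equation}\label{eq:kkt}
\frac{\bm a-\bm u}{\tau}\le1-\bm C(\bm y)+\beta(\bm u-\bm y),\quad\text{with equality where }\bm u>0 .
\end{equation}
Equivalently,
\begin{equation}\label{eq:pointwise}
\bm u=\frac{\big(\bm a+\tau(\bm C(\bm y)-1+\beta\bm y)\big)_+}{1+\beta\tau}.
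\end{equation}
Formula \eqref{eq:pointwise} also holds when $\tau=0$, because then $\bm u=\bm a$.

\begin{lemma}\label{lem:start}
The vector $\bm y^{(0)}$ minimizes $F$. If $F(\bm u)\le F(\bm y^{(0)})+o(1)$, then $\|\bm u-\bm y^{(0)}\|_{(2)}=o(1)$.
\end{lemma}

\begin{proof}
Put $\bm v=\min\{\bm a/\tau_0,1\}$ and $v_0=\sigma/\tau_0$. Then $\|\bm v\|_{(2)}^2+v_0^2=\theta$ and $\bm y^{(0)}=\bm a-\tau_0\bm v$. For every $\bm u$,
\[
F(\bm u)-\av[\bm v\bm a]-v_0\sigma=\av[|\bm u|-\bm v\bm u]+E,\qquad E:=\sqrt\theta\,\rho(\bm u)-\av[\bm v(\bm a-\bm u)]-v_0\sigma .
\]
Both terms on the right are nonnegative, and both vanish at $\bm y^{(0)}$. This proves the first claim.

Under the hypothesis of the second claim, both terms are $o(1)$ and $\tau=\rho(\bm u)/\sqrt\theta$ is bounded. Expanding the squares gives $\|\bm a-\bm u-\tau\bm v\|_{(2)}^2+(\sigma-\tau v_0)^2=2\tau E=o(1)$. Also $\av[(1-\bm v)|\bm u|]=o(1)$, and therefore $\av[(1-\bm v)|\bm a-\tau\bm v|]=o(1)$. Where $\bm v<1$, we have $\bm a-\tau\bm v=(1-\tau/\tau_0)\bm a$. Since $\bm a\ge1$ and $\av[1-\bm v]\ge1-\sqrt\theta$, it follows that $\tau=\tau_0+o(1)$. This proves the second claim.
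\end{proof}

We say that the start is \emph{nondegenerate} if $\liminf_n\|\bm y^{(0)}\|_{(2)}>0$.

\begin{lemma}\label{lem:apriori}
If the start is nondegenerate, then $\|\bm y^{(k)}\|_\infty$ and $1/\|\bm y^{(k)}\|_{(q)}$ are bounded for each fixed $k$ and all large $n$.
\end{lemma}

\begin{proof}
Since $\av[\bm u^q]\ge\|\bm u\|_{(2)}^2/\|\bm u\|_\infty^{2-q}$ for $\bm u\ge0$, it suffices to bound the $\ell_\infty$ norm above and $\|\cdot\|_{(2)}$ below. This is clear for $k=0$. Suppose that it holds for $\bm y=\bm y^{(k)}$, and let $\bm u=\cT\bm y$. Then $\|\bm C(\bm y)\|_\infty$ is bounded, and \eqref{eq:pointwise} gives $\bm u\le\max\{\bm a,\bm y+\bm C(\bm y)/\beta\}$.

By Lemma~\ref{lem:start}, $F(\bm 0)-F(\bm y^{(0)})\ge c$ for a constant $c>0$. By convexity, for $0<\lambda<1$,
\[
F_{\bm y}(\bm u)-F_{\bm y}(\bm 0)\le F_{\bm y}(\lambda\bm y^{(0)})-F_{\bm y}(\bm 0)\le-c\lambda+\tfrac12\beta R^2\lambda^2 .
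\]
The left-hand side is at least $-(1+\|\bm C(\bm y)\|_\infty+\beta\|\bm y\|_\infty)\|\bm u\|_{(2)}$. A small fixed $\lambda$ gives the lower bound on $\|\bm u\|_{(2)}$.
\end{proof}

\subsection{Convergence to the reduced recursion}

Let $\|\bm y\|_{(2)}$ be bounded. We say that a feasible $\bm x$ \emph{tracks} $\bm y$ if
\begin{equation}\label{eq:track}
\|\bm x_{\cS}-\bm y\|_{(2)}=o(1),\qquad \frac{\|\bm x_{\cS^c}\|_1}{s}=\sqrt\theta\,\rho(\bm y)+o(1).
\end{equation}
By \eqref{eq:G1}, this implies $\|\bm x_{\cS^c}\|_2^2=o(s)$. Every lift of $\bm y$ tracks $\bm y$. The off-support part of such a vector contributes to the numerator, but it is too diffuse to affect the denominator or the linearization.

\begin{lemma}\label{lem:gradient}
Let $\bm y\ge0$, let $\|\bm y\|_\infty$ and $1/\|\bm y\|_{(q)}$ be bounded, and let $\bm x$ track $\bm y$. Then $\|\bm c(\bm x)_{\cS}-\bm C(\bm y)\|_{(2)}=o(1)$. Moreover, uniformly over feasible $\bm x'$,
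\begin{equation}\label{eq:offsupport}
|\langle\bm c(\bm x)_{\cS^c},\bm x'_{\cS^c}\rangle|+|\langle\bm x_{\cS^c},\bm x'_{\cS^c}\rangle|\le o(1)\,\|\bm x'_{\cS^c}\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bm z=\bm x_{\cS^c}$, so that $\|\bm z\|_1=O(s)$ and $\|\bm z\|_2^2=o(s)$. By \eqref{eq:psi}, $\sum_j\psi(|z_j|)=\|\bm z\|_1+o(s)$. By H\"older's inequality, $\|\bm z\|_q^q\le\|\bm z\|_1^{2-q}\|\bm z\|_2^{2q-2}=o(s)$. Hence
\[
N(\bm x)/s=\cN(\bm y)+o(1),\qquad \|\bm x\|_q^q/s=\av[\bm y^q]+o(1).
\]
The map $t\mapsto\operatorname{sign}(t)(1-\psi'(|t|))$ is Lipschitz, and $t\mapsto\operatorname{sign}(t)|t|^{q-1}$ is H\"older continuous with exponent $q-1\in(0,1]$. The first claim follows from Jensen's inequality.

Let $M$ bound $pN(\bm x)/\|\bm x\|_q^q$. For every $\lambda>0$ and $j\notin\cS$,
\[
|c_j(\bm x)|+|z_j|\le M\lambda^{q-1}+(1+\varepsilon^{-1}+M\lambda^{q-2})|z_j| .
\]
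By \eqref{eq:G1}, $\|\bm x'_{\cS^c}\|_2\le2\|\bm x'_{\cS^c}\|_1/\sqrt{\theta s}$. The Cauchy--Schwarz inequality therefore bounds the left-hand side of \eqref{eq:offsupport} by $(M\lambda^{q-1}+o(1))\|\bm x'_{\cS^c}\|_1$. Since $\lambda$ is arbitrary, \eqref{eq:offsupport} follows.
\end{proof}

\begin{theorem}[State evolution]\label{thm:se}
Let $0<p\le1$, $1<q\le2$ and $\varepsilon,\beta>0$. Under Assumption~\ref{ass:model}, w.h.p.\ $\bm x^{(0)}$ tracks $\bm y^{(0)}$. If the start is nondegenerate, then w.h.p.\ $\bm x^{(k)}$ tracks $\bm y^{(k)}$ for each fixed $k$.
\end{theorem}

\begin{proof}
Write $\bm u=\bm x^{(0)}_{\cS}$ and $\zeta=\|\bm x^{(0)}_{\cS^c}\|_1/s$. Comparing $\bm x^{(0)}$ with a lift of $\bm y^{(0)}$ gives $\av[|\bm u|]+\zeta\le F(\bm y^{(0)})+o(1)$. Thus $\zeta$ is bounded, and \eqref{eq:G1} gives $\zeta\ge\sqrt\theta\rho(\bm u)-o(1)$. It follows that $F(\bm u)\le F(\bm y^{(0)})+o(1)$ and $\zeta=\sqrt\theta\rho(\bm u)+o(1)$. Lemma~\ref{lem:start} proves the first claim.

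Suppose that $\bm x^{(k)}$ tracks $\bm y=\bm y^{(k)}$. By Lemma~\ref{lem:apriori}, Lemma~\ref{lem:gradient} applies. Let $\Phi$ be the objective in \eqref{eq:scheme} divided by $s$, and let $\hat{\bm x}$ be a lift of $\cT\bm y$. The off-support parts of $\hat{\bm x}$ and $\bm x^{(k)}$ have squared Euclidean norm $o(s)$. Hence
\begin{equation}\label{eq:upper}
\Phi(\bm x^{(k+1)})\le\Phi(\hat{\bm x})=F_{\bm y}(\cT\bm y)+o(1).
\end{equation}
Now write $\bm u=\bm x^{(k+1)}_{\cS}$ and $\zeta=\|\bm x^{(k+1)}_{\cS^c}\|_1/s$. By \eqref{eq:offsupport},
\[
\Phi(\bm x^{(k+1)})\ge\av[|\bm u|]-\av[\bm c(\bm x^{(k)})_{\cS}\bm u]+\frac\beta2\|\bm u-\bm y\|_{(2)}^2+(1-o(1))\zeta .
\]
Together with \eqref{eq:upper}, this shows first that $\|\bm u\|_{(2)}$ and $\zeta$ are bounded, and then that
\[
\big(F_{\bm y}(\bm u)-F_{\bm y}(\cT\bm y)\big)+\big(\zeta-\sqrt\theta\rho(\bm u)\big)\le o(1).
\]
The first bracket is at least $\frac\beta2\|\bm u-\cT\bm y\|_{(2)}^2$ by strong convexity. The second is at least $-o(1)$ by \eqref{eq:G1}. Both are therefore $o(1)$, so $\bm x^{(k+1)}$ tracks $\cT\bm y$.
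\end{proof}

In particular, nondegeneracy means that the BP solution is not negligible compared with $\xs$ in Euclidean norm. The next lemma turns approximate recovery into exact recovery.

\begin{lemma}[Finite termination]\label{lem:exact}
Let $\sigma=0$ and $\|1-\bm C(\bm a)\|_{(2)}\le\sqrt\theta/2$. Then $\cT\bm a=\bm a$. If $\bm x^{(k)}$ tracks $\bm a$, then for large $n$ one has $\bm x^{(j)}=\xs$ for all $j>k$.
\end{lemma}

\begin{proof}
The subdifferential of $\sqrt\theta\rho$ at $\bm a$ is the $\|\cdot\|_{(2)}$-ball of radius $\sqrt\theta$, so $\cT\bm a=\bm a$. Let $\Phi$ be as above, and let $\bm h\in\ker\bm A$. By convexity and Lemma~\ref{lem:gradient},
\[
\Phi(\xs+\bm h)-\Phi(\xs)\ge-\Big(\frac{\sqrt\theta}{2}+o(1)\Big)\|\bm h_{\cS}\|_{(2)}+(1-o(1))\frac{\|\bm h_{\cS^c}\|_1}{s},
\]
uniformly in $\bm h$. The right-hand side is nonnegative by \eqref{eq:G1}. Thus $\bm x^{(k+1)}=\xs$. Since $\xs$ itself tracks $\bm a$, the same argument shows that it is a fixed point of \eqref{eq:scheme}.
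\end{proof}

\section{Recovery Guarantee for $0<p<1$}\label{sec:recovery}

We now prove the main result. BP soft-thresholds the signal at the level $\tau_0$. The concave numerator removes the shrinkage from the entries that survive, which lowers the level and lets smaller entries in. The denominator pushes the surviving entries beyond their true values. The key estimate is that this overshoot consumes at most the fraction $p$ of the measurements.

\begin{theorem}[Exact recovery and support recovery]\label{thm:main}
Let Assumption~\ref{ass:model} hold, and let $0<p<1$, $1<q\le2$ and $0<\delta\le1/2$. There is $\beta_0=\beta_0(p,q,R,\sigma,\theta,\delta)$ with the following property. For each $\beta\ge\beta_0$ there are $\varepsilon_0>0$ and $K\in\mathbb{N}$, depending only on these parameters and $\beta$, such that if $\varepsilon\in(0,\varepsilon_0]$ is fixed and
\begin{equation}\label{eq:condition}
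\Theta_{p,q}\le(1-\delta)\theta
\end{equation}
for all large $n$, then:
\begin{enumerate}[{\rm(i)}]
\item if $\sigma=0$, w.h.p.\ $\bm x^{(k)}=\xs$ for all $k\ge K$;
\item if $\sigma>0$, for each fixed $k\ge K$, w.h.p.\ the $s$ largest entries of $|\bm x^{(k)}|$ include $s-o(s)$ indices of $\cS$.
\end{enumerate}
Condition \eqref{eq:condition} holds in particular when $\Theta_*\le(1-\delta)(1-p)\theta$.
\end{theorem}

\begin{proof}
All constants in Steps 1--3 are independent of $\varepsilon$, $n$ and $\bm a$. Define $\kappa\in(0,1)$ by $(1+\kappa)^2(1-\delta)=1-\delta/2$, and let $\cR(\bm y)=\cN(\bm y)/\|\bm y\|_{(q)}^p$.

\emph{Step 1: a bounded level set.} Let $t=(1+\kappa)\tau_0$, and let $\nu$ be the fraction of indices with $a_i>t$. By \eqref{eq:condition},
\[
\theta=H(\tau_0)\le e(t)/\tau_0^2+\nu\le(1-\delta/2)\theta+\nu .
\]
Thus $\bm y^{(0)}\ge\kappa$ on a fraction at least $\delta\theta/2$ of $\cS$. The start is nondegenerate, and since $\cN(\bm y^{(0)})\le R+\theta\tau_0$, we have $\cR(\bm y^{(0)})\le\alpha_0$ for a constant $\alpha_0$. On $\Omega=\{\bm y\ge0:\bm y\ne\bm 0,\ \cR(\bm y)\le\alpha_0\}$,
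\[
\big|\|\bm y\|_{(q)}-\|\bm a\|_{(q)}\big|\le\rho(\bm y)\le\alpha_0\theta^{-1/2}\|\bm y\|_{(q)}^p .
\]
Because $0<p<1$ and $1\le\|\bm a\|_{(q)}\le R$, there is a constant $M\ge1$ such that
\begin{equation}\label{eq:M}
M^{-1}\le\|\bm y\|_{(q)}\le M,\qquad \cN(\bm y)\le M,\qquad \rho(\bm y)/\sqrt\theta\le M\qquad(\bm y\in\Omega).
\end{equation}
We set $\beta_0=2M^3$.

\emph{Step 2: descent.} Let $\bm y\in\Omega$, $\bm u=\cT\bm y$, $\bm\Delta=\bm u-\bm y$ and $d=\av[\bm y^{q-1}\bm\Delta]/\av[\bm y^q]\ge-1$. H\"older's inequality gives $|d|\le M\|\bm\Delta\|_{(2)}$ and $\|\bm u\|_{(q)}\ge(1+d)\|\bm y\|_{(q)}$. Strong convexity gives $F_{\bm y}(\bm u)+\frac\beta2\|\bm\Delta\|_{(2)}^2\le F_{\bm y}(\bm y)$, that is,
\[
\av[\psi'(\bm y)\bm\Delta]+\sqrt\theta\big(\rho(\bm u)-\rho(\bm y)\big)\le p\,\cN(\bm y)d-\beta\|\bm\Delta\|_{(2)}^2 .
\]
The left-hand side is at least $\cN(\bm u)-\cN(\bm y)$, since $\psi$ is concave. By Bernoulli's inequality,
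\[
(1+d)^p\ge\frac{1+d}{1+(1-p)d}\ge1+pd-d^2 .
\]
Combining these estimates with \eqref{eq:M} and $\beta\ge2M^3$, we obtain
\[
\cN(\bm u)\le\cR(\bm y)\|\bm u\|_{(q)}^p-\frac\beta2\|\bm\Delta\|_{(2)}^2 .
\]
This excludes $\bm u=\bm 0$ and shows that $\bm u\in\Omega$. Hence the whole recursion stays in $\Omega$, and $\sum_k\|\bm y^{(k+1)}-\bm y^{(k)}\|_{(2)}^2\le2M\alpha_0/\beta$. For every $\xi>0$ there is therefore an index $k<K_0:=\lceil2M\alpha_0/(\beta\xi^2)\rceil$ at which $\|\bm\Delta\|_{(2)}\le\xi$.

\emph{Step 3: nearly stationary points.} Fix such an index, write $\bm y=\bm y^{(k)}$ and $\bm u=\bm y^{(k+1)}$, and suppose that $\tau=\rho(\bm u)/\sqrt\theta>0$. We denote by $\omega$ any quantity that tends to zero as $(\varepsilon,\xi)\to(0,0)$, uniformly in $n$, $\bm a$ and $k$. Put
\[
\bm g=\frac{\bm a-\bm u}{\tau},\qquad t=(1+\kappa)\tau,\qquad \bm Z=\frac{p\,\cN(\bm y)}{\av[\bm y^q]}\,\bm y^{q-1}.
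\]
The definition of $\tau$ gives
\begin{equation}\label{eq:budget}
\theta=\frac{\sigma^2}{\tau^2}+\|\bm g_+\|_{(2)}^2+\|\bm g_-\|_{(2)}^2 .
\end{equation}
By \eqref{eq:kkt}, $\bm g\le\psi'(\bm y)-\bm Z+\beta\bm\Delta$, with equality where $\bm u>0$.

We first estimate the undershoot $\bm g_+$. If $a_i\le t$, we use $g_i\le a_i/\tau$. If $a_i>t$, then $a_i-\tau\ge\kappa/2$, and \eqref{eq:pointwise} yields
\begin{equation}\label{eq:found}
u_i\ge\kappa':=\frac{\kappa}{2(1+\beta M)}.
\end{equation}
For such $i$, either $y_i\ge\kappa'/2$ or $|\Delta_i|\ge\kappa'/2$. Hence $g_i\le\psi'(\kappa'/2)+(\beta+2/\kappa')|\Delta_i|$. Since $p<1$, we have $\psi'(\kappa'/2)\to0$ as $\varepsilon\to0$. Therefore
\begin{equation}\label{eq:under}
\frac{\sigma^2}{\tau^2}+\|\bm g_+\|_{(2)}^2\le(1+\kappa)^2\frac{e(t)}{t^2}+\omega .
\end{equation}

We next estimate the overshoot $\bm g_-$. Where $\bm g<0$ we have $\bm u>0$, so $\bm g_-\le\bm Z+\beta|\bm\Delta|$. We multiply by $\bm g_-$, average, and use H\"older's inequality and $\|\bm g\|_{(2)}\le1$. This gives
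\[
\|\bm g_-\|_{(2)}^2\le p\,\cN(\bm y)\frac{\|\bm g_-\|_{(q)}}{\|\bm y\|_{(q)}}+\beta\xi .
\]
By \eqref{eq:psi} and \eqref{eq:M}, $\cN(\bm y)\le\theta\tau+\omega$ and $1/\|\bm y\|_{(q)}\le1/\|\bm u\|_{(q)}+\omega$. Since $\tau\bm g_-=(\bm u-\bm a)_+$, it follows that
\begin{equation}\label{eq:over}
\|\bm g_-\|_{(2)}^2\le p\theta\,\frac{\|(\bm u-\bm a)_+\|_{(q)}}{\|\bm u\|_{(q)}}+\omega\le p\theta\,r(t)+\omega .
\end{equation}
For the last inequality, note that the quotient is always at most $1$. If $\tau\le\|\bm a\|_{(q)}/2$, then $\|\bm u-\bm a\|_{(q)}\le\rho(\bm u)\le\tau$ shows that it is at most $2\tau/\|\bm a\|_{(q)}$.

Substituting \eqref{eq:under} and \eqref{eq:over} into \eqref{eq:budget} yields
\[
\theta\,(1-p\,r(t))\le(1+\kappa)^2\frac{e(t)}{t^2}+\omega .
\]
If $t\ge1$, then \eqref{eq:condition} bounds the right-hand side by $(1-\delta/2)\theta(1-p\,r(t))+\omega$. The same bound holds if $t<1$ and $\sigma=0$, because then $e(t)=0$. In both cases $\delta\theta(1-p)/2\le\omega$. We fix $\xi$ and $\varepsilon_0$ so small that this is impossible. Consequently, $\tau=0$ if $\sigma=0$, and $t<1$ if $\sigma>0$.

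\emph{Step 4: conclusion.} Put $K=K_0+1$. If $\sigma=0$, Step~3 gives $\bm y^{(k+1)}=\bm a$. By \eqref{eq:psi}, after decreasing $\varepsilon_0$,
\[
\|1-\bm C(\bm a)\|_{(2)}\le\psi'(1)+R\,\psi(R)\le\sqrt\theta/2 .
\]
Lemma~\ref{lem:exact} gives $\bm y^{(K_0)}=\bm a$. By Theorem~\ref{thm:se}, $\bm x^{(K_0)}$ tracks $\bm a$, and Lemma~\ref{lem:exact} proves (i).

If $\sigma>0$, then $t<1$, so \eqref{eq:found} holds on all of $\cS$. Decrease $\varepsilon_0$ so that $M\psi'(\kappa')\le1/2$. If $\bm y\in\Omega$ and $\bm y\ge\kappa'$, then \eqref{eq:pointwise}, with the corresponding $\tau\le M$, gives
\[
\cT\bm y\ge\frac{1-\tau\psi'(\kappa')+\beta\tau\kappa'}{1+\beta\tau}\ge\kappa' .
\]
Thus $\bm y^{(j)}\ge\kappa'$ for all $j\ge K_0$. By Theorem~\ref{thm:se}, for fixed $j\ge K_0$ the set $\{i:|x^{(j)}_i|>\kappa'/2\}$ differs from $\cS$ in $o(s)$ indices. This proves (ii).
\end{proof}

\begin{remark}
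The parameters $\varepsilon$, $\beta$ and $K$ depend on the range $R$, but not on the distribution or the order of the magnitudes. The proof also shows that the gain over BP comes from the numerator. The denominator costs at most the factor $1/(1-p)$, for every $q\in(1,2]$. This is consistent with the weak dependence on $q$ reported in \cite{yu2026}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $\sigma=0$. We let $t_*$ attain the supremum that defines $\Theta_*$, and we put $\mathcal B=\{i\in\cS:a_i\le t_*\}$.

\subsection{Lower bounds for the Dinkelbach scheme}

\begin{theorem}[Stalling below $\Theta_*$]\label{thm:stall}
Let $0<p\le1$, $1<q\le2$ and $\varepsilon,\beta>0$. Suppose that $\Theta_*\ge\theta$ and that the start is nondegenerate. Then, for each fixed $k$, w.h.p.\ $\|\bm x^{(k)}_{\mathcal B}\|_2^2=o(s)$ and $\|\bm x^{(k)}-\xs\|_2^2\ge(\theta-o(1))s$.
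\end{theorem}

\begin{proof}
Since $H(t_*)\ge e(t_*)/t_*^2\ge\theta$, we have $\tau_0\ge t_*$, so $\bm y^{(0)}$ vanishes on $\mathcal B$. Suppose that $\bm y$ vanishes on $\mathcal B$. Then so does $\bm C(\bm y)$. Let $\bm u$ minimize $F_{\bm y}$ among the vectors that vanish on $\mathcal B$. Then $\rho(\bm u)^2\ge e(t_*)\ge\theta t_*^2$, so $\tau=\rho(\bm u)/\sqrt\theta\ge t_*$. For $i\in\mathcal B$, condition \eqref{eq:kkt} reads $a_i/\tau\le1$, which is true. Hence $\bm u=\cT\bm y$. By induction, every $\bm y^{(k)}$ vanishes on $\mathcal B$. The claims follow from Theorem~\ref{thm:se} and $\|\xs_{\mathcal B}\|_2^2=s\,e(t_*)\ge\theta s$.
\end{proof}

For $p=1$ there is a further obstruction, which applies to every starting point and to any number of steps.

\begin{proposition}\label{prop:pone}
Let $p=1$, and suppose that for some fixed $\delta>0$,
\begin{equation}\label{eq:pone}
\av\Big[\big(1-(\bm a/\av[\bm a])^{q-1}\big)_+^2\Big]\ge\theta+\delta .
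\end{equation}
Then w.h.p.\ no sequence generated by \eqref{eq:scheme} converges to $\xs$, whatever its initial point.
\end{proposition}

\begin{proof}
By Jensen's inequality, $\bm C(\bm a)=\bm a^{q-1}\av[\bm a]/\av[\bm a^q]\le(\bm a/\av[\bm a])^{q-1}$. Hence $\bm v=1-\bm C(\bm a)$ satisfies $\|\bm v\|_{(2)}^2\ge\theta+\delta$. Let $\xs+\bm h$ be a lift of $\bm a-\bm v$. When $\bm x^{(k)}=\xs$, the derivative of the objective in \eqref{eq:scheme} at $\xs$ in the direction $\bm h$ equals $-s\|\bm v\|_{(2)}^2+\|\bm h_{\cS^c}\|_1$. This is negative by \eqref{eq:G2}. So $\xs$ is not a fixed point of \eqref{eq:scheme}. The iteration map is continuous at $\xs$, because $\bm c$ is continuous there and the objective is strongly convex. Hence $\xs$ cannot be a limit of iterates.
\end{proof}

\subsection{A lower bound for low-degree tests}

We next give evidence that $\Theta_*$ is a barrier for efficient methods in general. Suppose that the entries larger than $t_*$ are revealed, and that their contributions and columns are removed. Let $n'=n-s+|\mathcal B|$. Let $\bm v\in\mathbb{R}^{n'}$ be obtained by placing the entries of $\xs_{\mathcal B}/\|\xs_{\mathcal B}\|_2$ at uniformly random positions. For a standard Gaussian $\bm G\in\mathbb{R}^{m\times n'}$, consider two laws of $(\bm G,\bm z)$:
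\[
\mathbb{P}:\ \bm z=\bm G\bm v,\qquad\qquad \mathbb{Q}:\ \bm z\sim\mathcal N(\bm 0,\bm I_m)\text{ independent of }\bm G .
\]
An algorithm that recovers a randomly permuted $\xs$ distinguishes these laws. Indeed, one can rescale $\bm z$, put back the large entries with fresh columns, and run the algorithm; under $\mathbb{Q}$ there is almost surely no $s$-sparse solution.

A statistic has \emph{column degree} at most $D$ if it is a finite sum of functions in $L^2(\mathbb{Q})$, each depending on $\bm z$ and on at most $D$ columns of $\bm G$; compare \cite{kunisky2024}. This class contains all polynomials of degree $D$. The proof below uses the conditioning idea of Bandeira et al.\ \cite{bandeira2022}, who treated polynomials and binary signals.

\begin{theorem}\label{thm:lowdeg}
Let $s=n^{o(1)}$ and $\Theta_*\ge(1+\delta)\theta$ for some fixed $\delta\in(0,1)$. Then every statistic $f$ of column degree $D=o(s)$ satisfies
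\[
|\mathbb{E}_{\mathbb{P}}f-\mathbb{E}_{\mathbb{Q}}f|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb{P}}f}+\sqrt{\operatorname{Var}_{\mathbb{Q}}f}\Big).
\]
\end{theorem}

\begin{proof}
Each entry satisfies $v_j^2\le t_*^2/(s\,e(t_*))\le1/((1+\delta)\theta s)$. Fix $\bm v$ and a set $J$ of $d\le D$ columns, and let $\varrho=\|\bm v_J\|_2=o(1)$. The law of $(\bm G_J,\bm z)$ given $\bm v$ has a density $\Lambda_J$ with respect to its law under $\mathbb{Q}$. This density is a product of $m$ likelihood ratios of standard Gaussian pairs with correlation $\varrho$. A Gaussian integral gives, for $0<\lambda\le1$,
\[
\mathbb{E}_{\mathbb{P}}[\Lambda_J^\lambda\mid\bm v]=(1-\varrho^2)^{-\lambda m/2}(1-\lambda^2\varrho^2)^{-m/2}\le n^{(1+o(1))\,d\lambda(1+\lambda)/(1+\delta)} .
\]
In particular $\Lambda_J\in L^2(\mathbb{Q})$. Take $\lambda=\delta/3$ and $\gamma=(1+2\delta/3)/(1+\delta)<1$. Markov's inequality gives $\mathbb{P}(\Lambda_J>n^{\gamma d}\mid\bm v)\le n^{-cd}$ with $c=c(\delta)>0$. Let $\mathcal E$ be the event that $\Lambda_J\le n^{\gamma|J|}$ for all $J\subseteq\operatorname{supp}(\bm v)$ with $1\le|J|\le D$. Then $\mathbb{P}(\mathcal E^c)\le\sum_{d\ge1}(sn^{-c})^d=o(1)$.

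Assume that $\mathbb{E}_{\mathbb{Q}}f=0$ and $\mathbb{E}_{\mathbb{Q}}f^2=1$. Applying the Hoeffding decomposition in the columns to each summand of $f$, we write $f=\sum_{|J|\le D}f_J(\bm G_J,\bm z)$. Here $f_J$ has mean zero in each column of $J$, and $\sum_J\|f_J\|^2=1$ in $L^2(\mathbb{Q})$. The identity also holds $\mathbb{P}$-almost surely, since the marginals on $D$ columns and $\bm z$ are absolutely continuous.

If $J\not\subseteq\operatorname{supp}(\bm v)$, then one column of $J$ is independent of $\mathcal E$, $\bm z$ and the other columns, so $\mathbb{E}_{\mathbb{P}}[f_J\mathbf 1_{\mathcal E}\mid\bm v]=0$. If $\emptyset\ne J\subseteq\operatorname{supp}(\bm v)$, then
\[
|\mathbb{E}_{\mathbb{P}}[f_J\mathbf 1_{\mathcal E}\mid\bm v]|\le\mathbb{E}_{\mathbb{Q}}\big[|f_J|\,\Lambda_J\mathbf 1_{\{\Lambda_J\le n^{\gamma|J|}\}}\big]\le n^{\gamma|J|/2}\|f_J\| .
\]
The second case has probability at most $(s/n')^{|J|}$. Hence, by the Cauchy--Schwarz inequality,
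\[
|\mathbb{E}_{\mathbb{P}}[(f-f_\emptyset)\mathbf 1_{\mathcal E}]|\le\Big(\sum_{d\ge1}(s^2n^\gamma/n')^d\Big)^{1/2}=o(1).
\]
The vector $\bm z$ has the same law under $\mathbb{P}$ and $\mathbb{Q}$, so $|\mathbb{E}_{\mathbb{P}}[f_\emptyset\mathbf 1_{\mathcal E}]|\le\mathbb{P}(\mathcal E^c)^{1/2}=o(1)$. Finally,
\[
\mathbb{P}(\mathcal E)\,|\mathbb{E}_{\mathbb{P}}f|\le|\mathbb{E}_{\mathbb{P}}[f\mathbf 1_{\mathcal E}]|+\big(\mathbb{P}(\mathcal E^c)\operatorname{Var}_{\mathbb{P}}f\big)^{1/2},
\]
which proves the theorem.
\end{proof}

\begin{remark}
If $\theta>\limsup\Theta_*$, Theorem~\ref{thm:main} gives exact recovery for all sufficiently small $p$. If $\theta<\liminf\Theta_*$ and $s=n^{o(1)}$, Theorem~\ref{thm:lowdeg} applies. The family of Dinkelbach schemes therefore reaches the low-degree threshold for every magnitude profile. Theorem~\ref{thm:lowdeg} is not a lower bound against all polynomial-time algorithms. For instance, it does not cover lattice methods for entries with arithmetic structure.
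\end{remark}

\section{Signals of High Dynamic Range}\label{sec:hdr}

We evaluate the bounds for two families of signals, with $s\to\infty$ and $q\in(1,2]$ fixed. We say that the scheme \emph{succeeds} if the conclusion of Theorem~\ref{thm:main} holds, with $\beta$ large and $\varepsilon$ small as in that theorem.

\begin{corollary}[Sharp threshold for power laws]\label{cor:power}
Let $\sigma=0$, $0<\alpha\le1$ and $a_i=\min\{R,(s/i)^{1/\alpha}\}$ for $i=1,\dots,s$. Put
\[
\theta_\alpha=(\alpha/2)^{2/(2-\alpha)} .
\]
Fix $p$ and $\theta\in(0,1)$. For all sufficiently large $R$, the following statements hold.
\begin{enumerate}[{\rm(i)}]
\item If $p<1$ and $\theta>\theta_\alpha$, the scheme succeeds.
\item If $\theta<\theta_\alpha$, then for all fixed $\varepsilon$, $\beta$ and $k$, w.h.p.\ $\|\bm x^{(k)}-\xs\|_2^2\ge(\theta-o(1))s$.
\item If $p=1$, then w.h.p.\ no sequence generated by \eqref{eq:scheme} converges to $\xs$.
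\end{enumerate}
\end{corollary}

\begin{proof}
Uniformly for $1\le t<R$, the fraction of entries above $t$ tends to $t^{-\alpha}$, and
\[
\frac{e(t)}{t^2}\to\frac{\alpha}{2-\alpha}\big(t^{-\alpha}-t^{-2}\big).
\]
The limit is largest at $t^{2-\alpha}=2/\alpha$, where it equals $\theta_\alpha$. For all $t\ge1$, including $t\ge R$, one has $e(t)/t^2\le2t^{-\alpha}+o(1)$. Moreover, $\|\bm a\|_{(q)}\ge\av[\bm a]\ge\log R$ for large $s$. Thus $r(t)\to0$ on bounded intervals as $R\to\infty$, and large $t$ do not affect the suprema. Both $\Theta_*$ and $\Theta_{p,q}$ therefore tend to $\theta_\alpha$ when first $s\to\infty$ and then $R\to\infty$. Theorem~\ref{thm:main} gives (i).

Since $H(\tau)\le3\tau^{-\alpha}+o(1)$, we have $\tau_0\le(4/\theta)^{1/\alpha}<R-1$ for large $R$ and $s$. A fraction $R^{-\alpha}+o(1)$ of the entries equal $R$, so the start is nondegenerate. Theorem~\ref{thm:stall} gives (ii). Finally, $\av[\bm a]\ge\log R$ shows that the left-hand side of \eqref{eq:pone} tends to $1$ in the same double limit. Proposition~\ref{prop:pone} gives (iii).
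\end{proof}

For magnitudes decaying like $1/i$, for example, the threshold tends to $\frac12s\log(n/s)$ for every $p<1$. This is one quarter of the BP threshold. The second family is the log-uniform profile used in the experiments of \cite{yu2026}.

\begin{corollary}[Log-uniform magnitudes]\label{cor:loguniform}
Let $R>1$ and $a_i=R^{i/s}$ for $i=1,\dots,s$.
\begin{enumerate}[{\rm(i)}]
\item If $p<1$, $\sigma^2\le1/(2\log R)$ and $\theta>1/(2(1-p)\log R)$, the scheme succeeds.
\item Let $\sigma^2=1/(2\log R)$, and place the entries at uniformly random positions. If $\theta<1/(2\log R)$, then no decoder, efficient or not, returns a set of $s$ indices that w.h.p.\ contains $s-o(s)$ elements of $\cS$.
\item If $p=1$, $\sigma=0$ and $R$ is sufficiently large in terms of $q$ and $\theta\in(0,1)$, then w.h.p.\ no sequence generated by \eqref{eq:scheme} converges to $\xs$.
\end{enumerate}
\end{corollary}

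\begin{proof}
Uniformly for $t\ge1$, one has $e(t)\to\sigma^2+(\min\{t,R\}^2-1)/(2\log R)$. In case (i) this gives $\Theta_*\le1/(2\log R)+o(1)$, and Theorem~\ref{thm:main} applies.

Part (ii) is the usual channel capacity argument. Each $b_j$ has variance $s\,e(R)$, and $e(R)/\sigma^2\to R^2$. Hence the mutual information satisfies
\[
I(\cS;\bm A,\bm b)\le\frac m2\log\frac{e(R)}{\sigma^2}=(2\theta\log R+o(1))\,sL .
\]
A set of $s$ indices chosen independently of $\cS$ contains $(1-\lambda)s$ elements of $\cS$ with probability at most $2^se^{-(1-\lambda)sL}$. If a decoder achieves this w.h.p.\ for every fixed $\lambda>0$, the data processing inequality gives $I(\cS;\bm A,\bm b)\ge(1-o(1))sL$. This forces $2\theta\log R\ge1$.

For (iii), note that $\av[\bm a]\to(R-1)/\log R$. The fraction of entries above $R/\log^2R$ tends to $0$ when first $s\to\infty$ and then $R\to\infty$. So the left-hand side of \eqref{eq:pone} tends to $1$, and Proposition~\ref{prop:pone} applies.
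\end{proof}

\begin{remark}
Parts (i) and (ii) agree as $p\to0$. The log-uniform profile is the exponential power allocation with which sparse superposition codes achieve the capacity of the Gaussian channel \cite{joseph2014,rush2017}. Corollary~\ref{cor:loguniform} shows that a bounded number of Dinkelbach steps approaches the same limit, although the iteration uses neither the profile nor the sparsity.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

This paper analyzed the iterates of a prox-linear Dinkelbach scheme for $\ell_p^p/\ell_q^p$ minimization with Gaussian measurements and sublinear sparsity. A two-sided estimate of the feasible set reduces the scheme to a deterministic recursion. For $p<1$, the scheme reaches the signal in finitely many steps, from a number of measurements within the factor $1/(1-p)$ of $2s_*\log(n/s)$. The gain over basis pursuit is unbounded in the dynamic range. The bound is sharp for power-law signals of large range, and as $p\to0$ it meets a low-degree lower bound and, for noisy log-uniform signals, the information-theoretic one.

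Several cases remain open. The analysis is asymptotic and does not predict thresholds at small sizes. It does not cover $q>2$, where entrywise control of the iterates would be needed, or the unsmoothed subproblems used for $p<1$ in \cite{yu2026}. Theorem~\ref{thm:stall} concerns a bounded number of steps from a nondegenerate start. Extensions in these directions, and to coherent sensing matrices, are left for future work.

\end{document}
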